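# A short proof of Athreya's theorem on the bootstrap of a heavy-tailed mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider i.i.d. observations whose right tail varies regularly with index $-\alpha$, $1<\alpha<2$, and whose ratio of left tail to right tail has a finite limit. Athreya showed that the bootstrap distribution function of the centered sum, normalized by the sample maximum, converges in finite-dimensional distributions to a random distribution function. We prove this by computing one expectation. Conditioning on the maximum gives, in closed form, the limiting joint characteristic function of any number of bootstrap replicates, and the method of moments then gives the theorem. The argument needs no convergence of point processes, series representation or coupling.

*Key words and phrases.* Bootstrap, regular variation, sample maximum, method of moments.

## 1. Introduction

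Efron's bootstrap [8] estimates the law of a sample mean consistently when the variance is finite (Bickel and Freedman [4], Singh [16]). Athreya [2] discovered that for a population attracted to a stable law of index $1<\alpha<2$, the bootstrap distribution remains random in the limit. His proof establishes the joint convergence of the extreme order statistics and deduces that of a point process. It then removes two truncations and invokes a continuity theorem for random characteristic functions.

Knight [14] gave a second proof, the simplest earlier one known to us. It combines the representation of ordered observations due to LePage, Woodroofe and Zinn [15] with the Poisson limit of the multinomial resampling counts, and passes to the limit in a random series. Hall [10] also explained the phenomenon through the extreme observations. Aue, Berkes and Horváth [3] treat permutations along similar lines.

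These arguments follow the large observations individually and show that the others are negligible. The proof below averages over all the observations at once. The values of a distribution function are bounded, so it is enough to find the limits of their mixed moments. These moments are joint distribution functions of bootstrap replicates, so the ordinary continuity theorem applies to them. Up to a vanishing error, the relevant characteristic function is the expectation of a product over the sample. Given the maximum, that expectation is a power of a single integral.

Both devices are classical. Conditioning on the maximum is the method Darling [7] used for the ratio of a sum to its largest term, and Proposition 1 is a version of his calculation for general test functions. The limit in that proposition belongs to a negative binomial point process, whose connection with ratios of Poisson points is studied by Ipsen, Maller and Resnick [12]. The use of replicates goes back to Hoeffding [11]. See Bücher and Kojadinovic [6] for bootstraps with a nonrandom limit, and Aldous [1] for random limits in the language of exchangeability. Our contribution is to combine the two devices into a direct proof of Athreya's theorem. No result of the papers just cited is assumed.

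Section 2 states the theorem, Section 3 proves it, and Section 4 collects some consequences. The Appendix proves the one tail inequality that we use.

## 2. The result

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, and write $\bar F=1-F$. As in [2], assume throughout that $1<\alpha<2$, $0\le c<\infty$, and

$$
\bar F(y)\sim y^{-\alpha}L(y),\qquad F(-y)/\bar F(y)\to c\qquad(y\to\infty),\tag{2.1}
$$

with $L$ slowly varying. The law $F$ may have atoms. Given $X_1,\ldots,X_n$, draw $Y_1,\ldots,Y_n$ from them uniformly with replacement. With $M_n=\max(X_1,\ldots,X_n)$, put

$$
T_n=\frac{n(\overline Y_n-\overline X_n)}{M_n},\qquad H_n(x)=P(T_n\le x\mid X_1,\ldots,X_n).\tag{2.2}
$$

Ratios with denominator $0$ are read as $0$. This convention is immaterial, since $P(M_n\le0)\to0$.

Let $\lambda$ be the measure on $\mathbb R\setminus\{0\}$ given by

$$
\lambda[x,\infty)=x^{-\alpha},\qquad \lambda(-\infty,-x]=cx^{-\alpha}\qquad(x>0).
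$$

Let $N'$ be a Poisson random measure with intensity $\lambda$, and let $\tau>0$ be its largest point. Divide every point by $\tau$ to obtain $N$, so that $N(A)=N'(\tau A)$. (Formula (2.10) of [2] has $\tau^{-1}$ in place of $\tau$. Division of the points by $\tau$ is what is intended, as (A.5) of [2] shows.) Define

$$
f_t(x)=e^{itx}-1-itx,\qquad \phi(t)=\exp\int f_t\,dN.\tag{2.3}
$$

The function $\min(x^2,|x|)$ is $\lambda$-integrable, hence almost surely integrable for $N'$ and for $N$. By the Lévy–Khintchine formula, $\phi$ is therefore almost surely the characteristic function of a distribution function $H$.

**Theorem 1** (Athreya). *Under (2.1), with $1<\alpha<2$, for all real $x_1,\ldots,x_k$,*

$$
(H_n(x_1),\ldots,H_n(x_k))\to_d(H(x_1),\ldots,H(x_k)).
$$

In particular, $H_n(x_2)-H_n(x_1)\to_d H(x_2)-H(x_1)$.

## 3. Proof of Theorem 1

Call $g:\mathbb R\to\mathbb C$ *admissible* if it is continuously differentiable and, for some constant $C$,

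$$
g(0)=0,\qquad \operatorname{Re}g\le0,\qquad |g'(x)|\le C\min(1,|x|).
$$

Since $f_t'(x)=it(e^{itx}-1)$, both $\operatorname{Re}f_t$ and every finite sum $f_{t_1}+\cdots+f_{t_r}$ are admissible. For admissible $g$ put

$$
\kappa(g)=\int_{(-\infty,1)}(1-e^{g})\,d\lambda .
$$

The integral converges because $|1-e^{g}|\le|g|\le C\min(x^2,|x|)$, and its real part is nonnegative. We first deduce the theorem from the formula

$$
\lim_{n\to\infty}E\exp\sum_{j=1}^n g(X_j/M_n)=\frac{e^{g(1)}}{1+\kappa(g)}=E\exp\int g\,dN,\tag{3.1}
$$

which is proved in Proposition 1 below.

*Characteristic functions.* Let $\phi_n$ be the characteristic function of $H_n$. Put $z_j=X_j/M_n$ and $w=n^{-1}\sum_j e^{itz_j}$. Then

$$
\phi_n(t)=w^n e^{-it\sum_j z_j},\qquad \exp\sum_j f_t(z_j)=e^{n(w-1)}e^{-it\sum_j z_j}.
$$

Both $w$ and $e^{w-1}$ have modulus at most $1$, and $|e^\zeta-1-\zeta|\le|\zeta|^2/2$ when $\operatorname{Re}\zeta\le0$. Hence

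$$
\Big|\phi_n(t)-\exp\sum_j f_t(z_j)\Big|\le n|w-e^{w-1}|\le\frac n2|w-1|^2\le\frac{t^2}2\,\frac n{M_n^2}\Big(\frac1n\sum_j|X_j|\Big)^2.\tag{3.2}
$$

By Lemma A, $E|X_1|<\infty$, and for every $A>0$,

$$
P(M_n\le A\sqrt n)\le\exp\{-n\bar F(A\sqrt n)\}\to0 .
$$

So the right side of (3.2) tends to $0$ in probability. Both terms on the left have modulus at most $1$. Multiplying over $t=t_1,\ldots,t_r$ and applying (3.1) to $g=f_{t_1}+\cdots+f_{t_r}$, we obtain

$$
E\prod_{i=1}^r\phi_n(t_i)\to E\prod_{i=1}^r\phi(t_i).\tag{3.3}
$$

*Continuity of $H$.* Apply (3.1) to $g(x)=\operatorname{Re}f_t(x)=\cos tx-1$. This gives $E|\phi(t)|\le1/\kappa(g)$. For $|t|\ge1$, the substitution $y=|t|x$ gives

$$
\kappa(g)\ge\int_0^{1/|t|}(1-e^{\cos tx-1})\,\lambda(dx)=|t|^\alpha\int_0^1(1-e^{\cos y-1})\,\lambda(dy).
$$

The last integral is a positive constant and $\alpha>1$, so $E\int|\phi(t)|\,dt<\infty$. Thus $\phi$ is almost surely integrable, and $H$ is almost surely continuous.

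*Moments.* The function $(y_1,\ldots,y_r)\mapsto E\prod_i H_n(y_i)$ is the joint distribution function of $r$ conditionally independent copies of $T_n$. Its characteristic function is the left side of (3.3). Likewise, $E\prod_iH(y_i)$ is a distribution function on $\mathbb R^r$ whose characteristic function is the right side of (3.3), and it is continuous by bounded convergence. Lévy's continuity theorem on $\mathbb R^r$ now yields

$$
E\prod_{i=1}^rH_n(y_i)\to E\prod_{i=1}^rH(y_i)\qquad\text{for all }r\text{ and all }y_1,\ldots,y_r .
$$

Choose the $y_i$ from $x_1,\ldots,x_k$, allowing repetitions. Then every mixed moment of $(H_n(x_1),\ldots,H_n(x_k))$ converges to the corresponding moment of $(H(x_1),\ldots,H(x_k))$. These vectors lie in $[0,1]^k$, where polynomials are uniformly dense in the continuous functions. Theorem 1 follows. $\square$

**Proposition 1.** *Under (2.1), with $1<\alpha<2$, formula (3.1) holds for every admissible $g$.*

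**Proof.** Write $h=e^g$ and $\kappa=\kappa(g)$, so that $|h|\le1$. On each side of (3.1) we condition on the largest point.

*The Poisson process.* The map $x\mapsto x^{-\alpha}$ carries the positive points of $N'$ to a Poisson process of unit rate, with first arrival $W=\tau^{-\alpha}$. Thus $W$ is standard exponential. Given $\tau$, the other points of $N'$ form a Poisson process with intensity $\lambda$ on $(-\infty,\tau)$. After division by $\tau$, their intensity is $W\lambda$ on $(-\infty,1)$. A Poisson process $\Pi$ with intensity $\nu$ satisfies $E\exp\int g\,d\Pi=\exp\{-\int(1-e^g)\,d\nu\}$ when $\operatorname{Re}g\le0$ and $\int|g|\,d\nu<\infty$ (see [13], Chapter 3). Therefore

$$
E\exp\int g\,dN=h(1)\,Ee^{-\kappa W}=\frac{h(1)}{1+\kappa}.
$$

*The sample.* Let $q(u)=\inf\{x:\bar F(x)\le u\}$ for $0<u<1$. We may take $X_j=q(U_j)$ with the $U_j$ independent and uniform on $(0,1)$. Then $M_n=q(\min_jU_j)$, and $M_n>0$ exactly when $\min_jU_j<p$, where $p=\bar F(0)>0$. Integrating over the index and the value $u$ of the smallest $U_j$ gives

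$$
E\Big[\prod_{j=1}^nh(X_j/M_n);\,M_n>0\Big]=h(1)\int_0^p nB(u)^{n-1}\,du,\qquad B(u)=\int_u^1h\Big(\frac{q(v)}{q(u)}\Big)dv.\tag{3.4}
$$

We claim that

$$
B(u)=1-(1+\kappa)u+o(u)\qquad(u\downarrow0).\tag{3.5}
$$

Granting this, substitute $u=s/n$ in (3.4). The integrand $B(s/n)^{n-1}$ tends to $e^{-(1+\kappa)s}$. For $n\ge2$ and $0<s<np$, its modulus is at most $(1-s/n)^{n-1}\le e^{-s/2}$. So (3.4) tends to $h(1)/(1+\kappa)$, and since $P(M_n\le0)\to0$, the proposition follows.

To prove (3.5), put $m=q(u)$, which tends to $\infty$ as $u\downarrow0$. For each $\theta\in(0,1)$ we have $\bar F(m)\le u\le\bar F(\theta m)$, and $\bar F(\theta m)/\bar F(m)\to\theta^{-\alpha}$. Hence $\bar F(m)\sim u$.

Let $\ell(x)=1-h(\min(x,1))$. Since $q(v)\ge m$ for $v\le u$ and $q(v)\le m$ for $v\ge u$,

$$
E\ell(X_1/m)=1-uh(1)-B(u).\tag{3.6}
$$

On the other hand, $\ell(0)=0$, so Fubini's theorem gives

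$$
E\ell(X_1/m)=\int_0^1\ell'(x)\bar F(mx)\,dx-\int_0^\infty\ell'(-x)F(-mx)\,dx.\tag{3.7}
$$

Divide by $\bar F(m)$. By (2.1), the two tail ratios tend to $x^{-\alpha}$ and $cx^{-\alpha}$. Since $|h'|\le|g'|$, Lemma A bounds both integrands by a constant multiple of

$$
\min(1,x)\max(x^{-a},x^{-b}),\qquad 1<a<\alpha<b<2,
$$

which is integrable on $(0,\infty)$. Dominated convergence, followed by the same Fubini identity for $\lambda$, gives

$$
\frac{E\ell(X_1/m)}{\bar F(m)}\to\int_0^1\ell'(x)x^{-\alpha}\,dx-c\int_0^\infty\ell'(-x)x^{-\alpha}\,dx=\int\ell\,d\lambda=\kappa+1-h(1).
$$

The last equality uses $\lambda[1,\infty)=1$. Together with (3.6) and $\bar F(m)\sim u$, this is (3.5). $\square$

## 4. Remarks

Inequality (3.2) is the familiar comparison of a convolution power with a compound Poisson law (see Feller [9], Chapter XVII). Here it also disposes of the random centering, since the two expressions share the factor $e^{-it\sum z_j}$. No norming constants enter the proof, and neither does the stable limit theorem. Ties among the observations need no separate treatment, because the conditioning in (3.4) is on the uniform variables.

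The proof also identifies the limit of $r$ bootstrap replicates drawn from one sample. Their joint characteristic function converges to

$$
\frac{e^{g(1)}}{1+\int_{(-\infty,1)}(1-e^{g})\,d\lambda},\qquad g=f_{t_1}+\cdots+f_{t_r}.
$$

The limit $H$ is not deterministic. Indeed, $H$ determines its Lévy measure $N$, and $N((1/2,1))$ is conditionally Poisson with mean $(2^\alpha-1)W$. Nor is $H$ stable, since $N$ has an atom at $1$.

Some continuity of $H$ is needed to pass from characteristic functions to the values $H_n(x_i)$, as point masses at $1/n$ show. Theorem A of [2] is stated without such a condition. In our proof, continuity comes from (3.1) itself.

Continuity also yields the convergence in the Skorohod space that is mentioned in [2]. Let $\Psi$ be bounded and Lipschitz for a Skorohod metric dominated by the uniform distance. Fix a finite grid, and let $H_n^\circ$ be the step function that interpolates $H_n$ on the grid and vanishes to its left. Its uniform distance from $H_n$ is at most $\Delta_n$, the largest mass that $H_n$ gives to a cell of the grid, the two unbounded cells included. Define $H^\circ$ and $\Delta$ likewise from $H$. Theorem 1 gives $E\Psi(H_n^\circ)\to E\Psi(H^\circ)$ and $E\Delta_n\to E\Delta$. Since $H$ is continuous, the grid can be chosen to make $E\Delta$ arbitrarily small. Hence $E\Psi(H_n)\to E\Psi(H)$.

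## Appendix

The following is a form of Potter's inequality ([5], Theorem 1.5.6). For monotone tails its proof is immediate.

**Lemma A.** *Assume (2.1), let $1<a<\alpha<b<2$, and put $G(y)=\bar F(y)+F(-y)$ for $y>0$. There are constants $K$ and $y_0$ such that*

$$
G(mx)\le K\bar F(m)\max(x^{-a},x^{-b})\qquad(m\ge y_0,\ x>0).\tag{A.1}
$$

*In particular, $E|X_1|<\infty$ and $m^2\bar F(m)\to\infty$ as $m\to\infty$.*

**Proof.** The function $G$ is nonincreasing, $0<G\le1$, and $G\sim(1+c)\bar F$. Choose $y_0\ge1$ so that, for $y\ge y_0$,

$$
2^aG(2y)\le G(y)\le2^bG(2y),\qquad G(y)\le(2+c)\bar F(y).
$$

Iterating the first pair of inequalities and using monotonicity gives

$$
G(mx)\le4G(m)\max(x^{-a},x^{-b})\qquad\text{whenever }m\ge y_0\text{ and }mx\ge y_0 .
$$

If $mx<y_0\le m$, use this bound with $y_0/m$ in place of $x$. It gives $G(y_0)\le4G(m)x^{-b}$, and so $G(mx)\le1\le4G(m)x^{-b}/G(y_0)$. Thus (A.1) holds with $K=4(2+c)/G(y_0)$.

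Taking $m=y_0$ in (A.1) shows that $G$ is integrable, so $E|X_1|<\infty$. Taking $x=1/m$ shows that $m^b\bar F(m)\ge G(1)/K$, so $m^2\bar F(m)\to\infty$. $\square$
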